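\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}

\def\var{\mathop{\mathrm{var}}}
\def\E{\mathop{\mathrm{E}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Counting and Spelling: \\ A Short Proof of Universal Achievability \\ for Unordered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Varshney and Goyal showed that if a class of i.i.d.\ countable-alphabet
sources is universally encodable as a sequence, then the multiset of $n$
letters can be universally encoded with $n+o(n)$ bits.
Their proof rests on theorems about the entropy and redundancy of patterns.
This paper gives an elementary proof that uses one explicit code and the
fact that the tail of a convergent series vanishes.
It also gives more: the expected length is $o(n)$ for each source in the
class, and the letters need only be identically distributed.
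The hypothesis, Kieffer's condition, is necessary, and $o(n)$ can in general
be neither replaced by a smaller order nor made uniform over the class.
A short section treats lossy coding of real i.i.d.\ letters under moment
conditions.
\end{abstract}

\begin{IEEEkeywords}
countable alphabets, Kieffer's condition, lossless coding, multisets,
types, universal coding
\end{IEEEkeywords}

\bigskip
\noindent ``6accdae13eff7i3l9n4o4qrr4s8t12ux''
\hspace*{\fill}
\emph{--- Isaac Newton in 1676, concealing a sentence} \\
\hspace*{\fill}
\emph{on fluxions in a letter meant for Leibniz~\cite{Newton}.}

\section{Introduction}
How should one write down a collection of letters whose order does not matter?
Newton gave a count for each common letter ({\tt 6a}, {\tt 13e}) and
spelled out the rare ones ({\tt cc}, {\tt d}, {\tt x}).
Counting is cheap when there are few letters to count, and spelling is cheap
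when it is seldom needed.
On an infinite alphabet, both can be arranged at once.

Source coding without regard to order was studied systematically by
Varshney and Goyal~\cite{VG}.
For a finite alphabet, counting types shows that $O(\log n)$ bits describe a
multiset of $n$ letters.
Their main achievability result concerns countable alphabets and unknown
distributions~\cite[Theorem~4]{VG}:
for an i.i.d.\ class that is universally encodable as a sequence, that is,
one meeting Kieffer's condition~\cite{Kieffer}, $n+o(n)$ bits suffice for
the multiset.

Their proof, the only one we have found in the literature, splits the data
into a dictionary and a pattern.
The type of the pattern is enumerated with $n-1$ bits.
To show that the dictionary then costs $o(n)$ bits, it combines the equality
of pattern and sequence entropy rates~\cite[Theorem~9]{OSVZ},
the $O(\sqrt{n})$ bound on pattern redundancy~\cite{OSZ},
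a universal code for sequences, and an independence property of the
dictionary and the order of the pattern.

The aim of this paper is to prove the theorem with none of these ingredients.
We count the letters up to $\sqrt{n}$ and spell out the others with a fixed
prefix code.
The counts take $O(\sqrt{n}\log n)$ bits, and the spelling takes on average
$n$ times the tail of a convergent series.
The total is $o(n)$, so the leading term $n$ disappears as well.

The code is made of familiar parts.
Treating a finite part of the alphabet separately from the rest is a
standard device in universal coding of sequences~\cite{GPM}.
The closest precedents are the censoring code of Boucheron, Garivier, and
Gassiat and their regret bound~\cite[Theorem~4]{BGG}, which has the same
two terms as our (\ref{eq:mean}).
Varshney and Goyal themselves sketch a unary code for the histogram as a
plausibility argument; it requires the largest letter to grow slowly, which
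Kieffer's condition does not ensure.
Our contribution is the observation that censoring the histogram gives a
complete proof.

\subsection{Notation and Formalism}
The alphabet $\mathcal{X}$ is $\{1,2,\ldots\}$ or a finite initial segment
of it.
Following~\cite{VG}, $(X_i)_{i=1}^n$ is a sequence, $\{X_i\}_{i=1}^n$ is the
multiset of its letters, and rates are total numbers of bits.
Logarithms have base 2.
Codes are binary prefix codes, $|\cdot|$ is codeword length, and the
decoder knows $n$.

A \emph{source} is a process $X_1,X_2,\ldots$ whose letters share one
marginal distribution $p$, the parent distribution.
This includes i.i.d.\ and stationary sources.
A class of sources is \emph{universally encodable as a sequence} if its
members have $H(X_1)<\infty$ and there are codes $\phi_n$ on $\mathcal{X}^n$
such that, for each member,
\[
\E\left|\phi_n\big((X_i)_{i=1}^n\big)\right| = H\big((X_i)_{i=1}^n\big)+o(n).
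\]
A class meets \emph{Kieffer's condition} if there is one code $c$ on
$\mathcal{X}$ such that, for each member,
\begin{equation}
\label{eq:kieffer}
\sum_{x} p(x)\,|c(x)| < \infty .
\end{equation}
For stationary sources with $H(X_1)<\infty$ the two notions
agree~\cite{Kieffer,GPM}.
We do not rely on this equivalence; the easy direction, which is all we
need, is proved below.

\subsection{Outline}
Section~\ref{sec:code} describes the code, and Section~\ref{sec:ach}
proves the theorem.
These two parts are the whole proof.
Section~\ref{sec:conv} shows that three natural strengthenings are false.
Section~\ref{sec:lossy} considers lossy coding, and Section~\ref{sec:concl}
gives further connections to earlier work and a summary.

\section{Separating Head and Tail}
\label{sec:code}
Fix a code $c$ on $\mathcal{X}$ and a threshold $m\ge1$.
Encode a multiset of size $n$ in two steps.
\begin{enumerate}
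\item \emph{Count the head.}
For $x=1,\ldots,m$, write the number of occurrences of $x$ using
$\lceil\log(n+1)\rceil$ bits.
\item \emph{Spell the tail.}
List the letters larger than $m$ in nondecreasing order, with repetitions,
and write $c(x)$ for each entry $x$.
\end{enumerate}
The decoder reads the $m$ counts and subtracts their sum from $n$ to learn
how many codewords of $c$ follow.
It therefore recovers the multiset and knows where to stop, so this is a
prefix code on multisets of size $n$.
Its length is
\begin{equation}
\label{eq:length}
L_{n,m} = m\lceil\log(n+1)\rceil + \sum_{i=1}^n |c(X_i)|\,\mathbf{1}\{X_i>m\}.
\end{equation}
By linearity of expectation, for any source,
\begin{equation}
\label{eq:mean}
\E[L_{n,m}] = m\lceil\log(n+1)\rceil + n\sum_{x>m}p(x)\,|c(x)| .
\end{equation}

As an example, let $n=20$ and $m=4$, and let $c$ be the Elias gamma
code~\cite{Elias}, for which $|c(x)|=2\lfloor\log x\rfloor+1$.
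The multiset with nine 1s, five 2s, three 3s, one 4, one 6, and one 11 becomes
\[
\underbrace{\mathtt{01001}\ \ \mathtt{00101}\ \ \mathtt{00011}\ \ \mathtt{00001}}_{\text{counts } 9,\,5,\,3,\,1}
\quad
\underbrace{\mathtt{00110}\ \ \mathtt{0001011}}_{\text{letters } 6,\,11}.
\]

\section{Universal Lossless Coding}

\subsection{Universal Achievability}
\label{sec:ach}
Kieffer's condition hands us the code $c$.
If we are given sequence codes instead, we can extract $c$ from them.
The following lemma is the easy half of Kieffer's
characterization~\cite{Kieffer,GPM}.

\begin{lemma}
\label{lem:letter}
Suppose there are codes $\phi_n$ on $\mathcal{X}^n$, $n\ge1$, such that each
source in a class has finite expected codeword length for at least one $n$.
Then the class meets Kieffer's condition.
\end{lemma}
\begin{IEEEproof}
The strings $\mathtt{1}^{n-1}\mathtt{0}\,\phi_n(w)$, for $n\ge1$ and
$w\in\mathcal{X}^n$, are distinct and prefix-free.
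Let $c(x)$ be a shortest one among those whose $w$ begins with $x$.
Then $c$ is a prefix code, and
$|c(X_1)|\le n+|\phi_n((X_i)_{i=1}^n)|$ for every $n$.
Take expectations.
\end{IEEEproof}

It remains to let the threshold grow, but more slowly than $n/\log n$.

\begin{thm}
\label{thm:main}
Consider a class of countable-alphabet sources, each with identically
distributed letters, that is universally encodable as a sequence or meets
Kieffer's condition.
There are lossless codes for $\{X_i\}_{i=1}^n$, depending only on the class
and on $n$, whose expected length is $o(n)$ for every source in the class.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:letter}, in either case there is a code $c$ satisfying
(\ref{eq:kieffer}).
Use the code of Section~\ref{sec:code} with $m=\lfloor\sqrt{n}\rfloor$.
By (\ref{eq:mean}),
\[
\frac{\E[L_{n,m}]}{n}
\le \frac{\lceil\log(n+1)\rceil}{\sqrt{n}} + \sum_{x>\sqrt{n}}p(x)\,|c(x)|
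\longrightarrow 0,
\]
since the last term is the tail of the convergent series (\ref{eq:kieffer}).
\end{IEEEproof}

In particular, $n+o(n)$ bits suffice for i.i.d.\ classes, which
is~\cite[Theorem~4]{VG}.

For i.i.d.\ members of the class the length is also $o(n)$ almost surely.
Indeed, fix $k$.
Once $m\ge k$, the sum in (\ref{eq:length}) is at most
$\sum_{i\le n}|c(X_i)|\,\mathbf{1}\{X_i>k\}$.
The strong law of large numbers gives
$\limsup_n L_{n,m}/n\le\sum_{x>k}p(x)|c(x)|$ almost surely, and we let
$k\to\infty$.

The upper bounds for a known distribution follow from the same code.
For a finite alphabet, $m=|\mathcal{X}|$ leaves nothing to spell and
recovers the $O(\log n)$ bound of~\cite[Theorem~2]{VG}.
For a single source with $H(X_1)<\infty$, a Shannon code on the support of
$p$ satisfies (\ref{eq:kieffer}), so
\begin{equation}
\label{eq:zero}
H(\{X_i\}_{i=1}^n)=o(n).
\end{equation}
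The same then holds for every function of the multiset, including its pattern.
Thus, when $H(X_1)<\infty$, the two entropy rates that are equated
in~\cite[Theorem~3]{VG} are both zero.

\subsection{Unattainability of Stronger Guarantees}
\label{sec:conv}
One might hope to weaken the hypothesis of Theorem~\ref{thm:main}, to make
its conclusion uniform over the class, or to replace $o(n)$ by a smaller order.
None of these is possible in general.

For the second point we use an example adapted from Hosseini and
Santhanam~\cite[Section~3.2]{HS}, together with one cited
fact~\cite[Proposition~5 and Corollary~2]{BGG}:
an i.i.d.\ class with $\sum_x\sup_p p(x)<\infty$ has sequence codes whose
redundancy is $o(n)$ uniformly over the class.

\begin{thm}
\label{thm:limits}
\mbox{}
\begin{enumerate}
\item[(a)] If there are multiset codes, one for each $n$, such that each
source in a class has finite expected length for some $n$, then the class
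meets Kieffer's condition.
\item[(b)] There is an i.i.d.\ class that is universally encodable as a
sequence, with uniformly $o(n)$ redundancy, on which the expected length of
every multiset code is unbounded for every $n\ge1$.
\item[(c)] For any sequence $a_n=o(n)$, there is a finite-entropy i.i.d.\
source with $H(\{X_i\}_{i=1}^n)\ge a_n$ for infinitely many $n$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) A multiset has at most $n!$ orderings.
Appending $\lceil\log n!\rceil$ bits turns a multiset code into a sequence
code, and Lemma~\ref{lem:letter} applies.

(b) For $k\ge1$, let $p_k$ give mass $1-k^{-2}$ to the letter 1 and spread
mass $k^{-2}$ evenly over $2^{k^3}$ other letters.
Then $\sum_x\sup_k p_k(x)\le1+\sum_k k^{-2}<\infty$, and the cited fact applies.
Also $k\le H(p_k)<\infty$.
Under $p_k$, the expected length of any multiset code is at least
\[
H(\{X_i\}_{i=1}^n)\ \ge\ nH(p_k)-\log n!\ \ge\ nk-\log n!,
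\]
which is unbounded in $k$.

(c) Choose $2\le n_1<n_2<\cdots$ with $a_{n_j}\le2^{-j}n_j$.
Put $b_j=2\lceil\log n_j\rceil$ and $w_j=2^{1-j}/b_j\le2^{-j}$.
Take disjoint sets $A_j\subset\{2,3,\ldots\}$ of size $2^{b_j}$, spread mass
$w_j$ evenly over $A_j$, and give any remaining mass to the letter 1.
The entropy is finite because $\sum_j w_j\log(1/w_j)<\infty$ and
$\sum_j w_jb_j=2$.

Let $n=n_j$, and let $N$ be the number of letters that fall in $A_j$.
Given $N$, these letters are i.i.d.\ uniform on $A_j$, so their multiset has
entropy at least $Nb_j-\log N!\ge N(b_j-\log n)\ge Nb_j/2$.
That multiset is a function of $\{X_i\}_{i=1}^n$, and conditioning does not
increase entropy.
Hence
\[
H(\{X_i\}_{i=1}^n)\ \ge\ \E[N]\,b_j/2\ =\ n_jw_jb_j/2\ =\ 2^{-j}n_j\ \ge\ a_{n_j}.
\]
\end{IEEEproof}

Part (b) also shows that the $n+o(n)$ of~\cite[Theorem~4]{VG} must be read
source by source, as we have read it.

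\section{Lossy Coding}
\label{sec:lossy}
Now let the letters be real and i.i.d., with order statistics
$X_{(1:n)}\le\cdots\le X_{(n:n)}$.
The distortion measure of~\cite{VG} is
\[
\rho_n(x_1^n,y_1^n)=\frac1n\sum_{i=1}^n\big(x_{(i:n)}-y_{(i:n)}\big)^2 .
\]
Write $D_n(0)$ for the least expected distortion when no bits are sent.

In~\cite[Lemma~1 and Theorem~7]{VG}, a zero rate-distortion function is
deduced from $D_n(0)\to0$, assuming a continuous quantile function and a
finite moment of some positive order.
Under that moment assumption, Theorem~\ref{thm:main} gives zero rate
\emph{per letter}.
Zero \emph{total} rate needs a second moment, so the lemma as stated there
fails for, e.g., the Cauchy distribution.
Continuity is needed in neither case.

The convergence in part (b) below is not new: it follows from
Hoeffding~\cite{Hoeffding}, and see also~\cite{BL}.
We include a short proof, by the classical argument of F.~Riesz, for
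completeness.

\begin{thm}
\label{thm:lossy}
Let $X_1,X_2,\ldots$ be real and i.i.d.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there are codes, not depending on the parent
distribution, that always achieve $\rho_n\le\delta^2$ and have expected
length $o(n)$ whenever $\E\log(1+|X_1|)<\infty$.
\item[(b)] If $\E X_1^2<\infty$, then $D_n(0)\to0$.
Otherwise $D_n(0)=\infty$ for every $n$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Round each letter down to a multiple of $\delta$.
Rounding is monotone, so each order statistic moves by less than $\delta$.
Label the points $0,\delta,-\delta,2\delta,\ldots$ by $1,2,3,4,\ldots$.
The Elias gamma code then satisfies (\ref{eq:kieffer}) whenever
$\E\log(1+|X_1|)<\infty$, and Theorem~\ref{thm:main} applies.

(b) Suppose $\sigma=\E X_1^2<\infty$.
Let $Q$ be the quantile function of $X_1$, and let
$Q_n(w)=X_{(\lceil nw\rceil:n)}$ for $0<w<1$.
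Reconstructing each order statistic by its mean gives
\[
D_n(0)\ \le\ \int_0^1\var Q_n(w)\,dw\ \le\ e_n,
\qquad\text{where } e_n=\E\int_0^1(Q_n-Q)^2\,dw .
\]
At a continuity point $w$ of $Q$, and for $\epsilon>0$, we have
$\Pr[X_1\le Q(w)-\epsilon]<w<\Pr[X_1\le Q(w)+\epsilon]$.
The strong law therefore gives $Q_n(w)\to Q(w)$ almost surely, for all but
countably many $w$.
Sorting preserves the sum of squares, so $\E\int Q_n^2=\sigma=\int Q^2$.
Fatou's lemma, applied to $(Q_n+Q)^2=2Q_n^2+2Q^2-(Q_n-Q)^2$, yields
$4\sigma\le4\sigma-\limsup_n e_n$.
Hence $e_n\to0$.

If $\E X_1^2=\infty$, then for any fixed reconstruction $y_1^n$,
\[
n\rho_n(X_1^n,y_1^n)\ \ge\ \tfrac12\sum_i X_i^2-\sum_i y_i^2,
\]
and the right side has infinite expectation.
\end{IEEEproof}

\section{Concluding Comments}
\label{sec:concl}

\subsection{Random Walks and Types}
For a known i.i.d.\ source, (\ref{eq:zero}) is implicit in the theory of
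random walks.
The histogram is a random walk on an abelian group, so its entropy is
sublinear by the Choquet--Deny theorem and the entropy criterion of
Kaimanovich and Vershik~\cite{KV}.
Passing from a sequence to its type does not increase redundancy
(see~\cite{AJOS} on the redundancy of types), so these results and a
universal sequence code would give another route to the i.i.d.\ case of
Theorem~\ref{thm:main}.
Equation (\ref{eq:mean}) replaces all of that machinery and does not use
independence.

\subsection{Rate and Redundancy}
Our code is not designed to approach the multiset entropy closely.
Practical schemes that do so for a given model are due to
Steinruecken~\cite{Steinruecken} and Severo \emph{et al.}~\cite{Severo}.
Nor does Theorem~\ref{thm:main} conflict with the negative result
in~\cite[Section~IV-B]{VG}, where redundancy is measured on the finer scale
of $\log n$.

\subsection{Summary}
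For sources with identically distributed letters from a countable alphabet,
Kieffer's condition decides universal multiset coding.
If it holds, counting the letters up to $\sqrt{n}$ and spelling out the rest
takes $o(n)$ bits on average for each source (Theorem~\ref{thm:main}).
If it fails, then every family of multiset codes has, for some source in the
class, infinite expected length at every $n$ (Theorem~\ref{thm:limits}).

\end{document}
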